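\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{hyperref}
\usepackage[appendix=append,bibliography=common]{apxproof}

\newtheoremrep{theorem}{Theorem}[section]
\newtheoremrep{lemma}[theorem]{Lemma}
\newtheoremrep{definition}[theorem]{Definition}
\newtheoremrep{proposition}[theorem]{Proposition}
\newtheoremrep{corollary}[theorem]{Corollary}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}

\title{Eliminating $\epsilon$-Loops from Hidden Markov Models at
  Subquadratic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  Hidden Markov Models (HMMs) with unobservable $\epsilon$-transitions
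  are harder to handle when these transitions form loops. The loops
  can always be removed, but the known constructions may turn $m$
  transitions into $\Omega(m^2)$. We show that this is avoidable: every
  HMM with $m$ transitions is equivalent to one that has no
  $\epsilon$-loops and $\bigO(m^{1.94})$ transitions. The equivalence
  is exact, and the bound holds for all transition graphs and all
  probabilities. If every state emits a symbol with at least constant
  probability and all transition probabilities are at least inverse
  polynomial, then $\softO(m^{3/2})$ transitions suffice. As a
  consequence, the inverse of every nonsingular sparse M-matrix has a
  subtraction-free linear circuit of subquadratic size, even if all
  its LU factorizations are dense.
\end{abstract}

\section{Introduction}

A system that is watched through unreliable sensors can change its
state without leaving a trace. Bernemann, K\"onig, Schaffeld and Weis
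\cite{bksw} model this by HMMs with $\epsilon$-transitions. Unlike
earlier treatments such as \cite{bjm}, they allow these transitions to
form loops, and they extend the Viterbi and Baum-Welch algorithms
accordingly.

In their running example a person walks between a bedroom (B), a
corridor (C) and a kitchen (K). From C an unnoticed move leads to
either room with probability $0.1$, and unnoticed moves back from B
and K have probabilities $0.3$ and $0.2$. So the person silently leaves
the corridor and returns with probability
\[ 0.1\cdot 0.3+0.1\cdot 0.2=0.05, \]
and can do so any number of times between two signals. Here the loops
are easily summed up: starting in C, the expected number of visits to
C before the next signal is $1/0.95$. In a large model, however, there
is one such number for every pair of states, even if each state has
only a few transitions.

This raises the question of how much the loops save. \emph{If
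$\epsilon$-loops are forbidden, while new states and acyclic
$\epsilon$-transitions remain allowed, must the number of transitions
grow quadratically in the worst case?}

The existing constructions suggest that it must. Removing all
$\epsilon$-transitions \cite{jelinek,mohri,dhl} connects a state to
everything it can reach silently, an increase in size that is pointed
out in \cite{bksw}. Replacing each strongly connected component by
direct transitions from its entries to its exits \cite{adr} is
quadratic as well. Eliminating states one by one, i.e., Gaussian
elimination, works well on planar graphs \cite{lrt}. But a
bounded-degree expander with $m$ edges has linear treewidth, so that
every elimination order creates $\Omega(m^2)$ transitions.

Smaller acyclic representations are known for related problems, at the
price of either exactness or positivity. Distances in a directed graph
can be approximated by an acyclic graph of almost linear size
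\cite{hjs}, and inverses of symmetric diagonally dominant matrices by
chains of sparse matrices \cite{ps}. The block Krylov factorization of
Eberly et al.\ \cite{eggsv} describes the inverse of a sparse matrix
exactly and in subquadratic size, but it uses negative numbers, which
cannot serve as probabilities. We are not aware of any $o(m^2)$ bound
for exact loop elimination that holds for all models.

We answer the question in the negative, with the following results.

\noindent$\triangleright$ Every HMM with $m$ transitions is equivalent
to an HMM without $\epsilon$-loops that has $\softO(m^{56/29})$, and
hence $\bigO(m^{1.94})$, transitions (Theorem~\ref{thm:main}).

\noindent$\triangleright$ For models like the sensor model, in which
observations are frequent and no probability is extremely small, the
bound improves to $\softO(m+n\sqrt m)$, where $n\le m$ is the number of
states (Theorem~\ref{thm:frequent}).

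\noindent$\triangleright$ The inverse of a nonsingular M-matrix with $m$
non-zero entries can be applied to a vector with $\bigO(m^{1.94})$
additions and multiplications by precomputed non-negative constants
(Corollary~\ref{cor:mmatrix}).

The proofs share one plan. We unroll the loops until the remaining runs
are much less likely than the runs through a few selected states. We
then sum the remainder exactly, using subtraction. Finally the
subtraction is paid for out of the probability of the runs through the
selected states. For arbitrary probabilities the first step is the
hardest, since the precision it has to reach is not bounded in terms
of $m$.

\section{Preliminaries}

\paragraph*{Matrices and Markov chains.}

Inequalities between matrices are meant entrywise, $A[U,U']$ is the
submatrix with rows $U$ and columns $U'$, and matrices are padded with
zeros where needed. The notation $\softO$ hides polylogarithmic
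factors.

A non-negative matrix $P$ on a set $V$ of $n$ states is
\emph{transient} if its row sums are at most $1$ and
$P^*=\sum_{j\ge0}P^j$ converges. It describes a Markov chain that dies
with the probability missing from a row, and $P^*(u,v)$ is the expected
number of visits to $v$ from $u$. We abbreviate $P[U,U]$ by $P_U$. Let
$H(u,v)$ be the probability of ever visiting $v$ from $u$, with
$H(u,u)=1$. By the strong Markov property, the chain started in $w_0$
visits $w_1,\dots,w_\ell$ at weakly increasing times with probability
$\prod_i H(w_{i-1},w_i)$, and
\begin{equation}
  \label{eq:triangle}
  H(u,v)H(v,w)\le H(u,w),\qquad H(u,v)P^*(v,w)\le P^*(u,w).
\end{equation}

\paragraph*{Hidden Markov Models.}

Following \cite{bksw}, an HMM $(S,\Sigma,\delta)$ assigns to each of
finitely many states $s\in S$ a probability distribution $\delta(s)$ on
$(\Sigma\cup\{\epsilon\})\times S$. Its \emph{transitions} are the
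triples $(s,a,s')$ with $\delta(s)(a,s')>0$. As in that paper, an
observable transition must be reachable from every state. Then the
\emph{$\epsilon$-matrix} $P(s,s')=\delta(s)(\epsilon,s')$ is transient.
With $E_a(s,s')=\delta(s)(a,s')$ for $a\in\Sigma$, the number
\begin{equation}
  \label{eq:obs}
  (P^*E_{a_1}\cdots P^*E_{a_\ell})(s,s')
\end{equation}
is the probability that the first symbols observed from $s$ are
$a_1,\dots,a_\ell$ and that the last of them leads to $s'$.

\begin{definition}[Loop-free equivalent]
  A loop-free equivalent of an HMM $(S,\Sigma,\delta)$ is an HMM
  $(S',\Sigma,\delta')$ with $S\subseteq S'$ whose
  $\epsilon$-transitions form an acyclic graph, and in which the
  probabilities \eqref{eq:obs} are the same for all $s,s'\in S$ and all
  observation sequences.
\end{definition}

\paragraph*{Circuits.}

A \emph{signed circuit} for a matrix $A$ is a directed acyclic
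multigraph with real edge weights. It has an input node without
incoming edges for each row, and an output node without outgoing edges
for each column. The entry $A(u,v)$ is the sum, over all paths from
input $u$ to output $v$, of the product of the weights. The
\emph{modulus} of the signed circuit is the matrix obtained when all
weights are replaced by their absolute values.

A \emph{circuit} is a signed circuit without negative weights. For
$A\ge0$ we write $\size(A)$ for the least number of edges of a circuit
for $A$. This is at most the number of non-zero entries, and it does
not increase on passing to a submatrix. Parallel and sequential
composition yield signed circuits for $A+A'$ and $AA'$. In both cases
the numbers of edges add up, while the moduli are added and multiplied,
respectively.

\section{Circuits and Subtraction}
\label{sec:circuits}

We first reduce loop elimination to a question about $\size(P^*)$, by
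the usual normalization of a weighted automaton.

\begin{propositionrep}[From circuits to HMMs]
  \label{prop:hmm}
  An HMM with $m$ transitions and $\epsilon$-matrix $P$ has a loop-free
  equivalent with at most $\size(P^*)+m$ transitions.
\end{propositionrep}

\begin{proof}
  Take a smallest circuit for $P^*$, label its edges with $\epsilon$
  and identify its inputs with $S$. For every observable transition
  $(t,a,s')$ add an $a$-edge of weight $E_a(t,s')$ from output $t$ to
  input $s'$. Let $z(x)$ be the total weight of the paths from node $x$
  that consist of $\epsilon$-edges followed by one observable edge. For
  $s\in S$ we have $z(s)=(P^*(I-P)\mathbf 1)(s)=1$.

  Delete the nodes with $z(x)=0$. Give an $\epsilon$-edge $x\to x'$ of
  weight $w$ the probability $w\,z(x')/z(x)$, and an observable edge of
  weight $w$ leaving $x$ the probability $w/z(x)$. At each node these
  numbers sum to $1$. Along a path from $s\in S$ through its first
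  observable edge the factors $z$ cancel. Hence the first observation
  is $a$ and leads to $s'$ with probability $(P^*E_a)(s,s')$. As all
  observable edges end in $S$, this gives \eqref{eq:obs}. \qed
\end{proof}

A small set of states can be set aside cheaply, and strongly connected
components can be treated separately.

\begin{lemmarep}[Decomposition]
  \label{lem:decomp}
  Let $P$ be transient on $V$, with $|V|=n$ and at most $m$ non-zero
  entries.
  \begin{enumerate}
  \item[(a)] Let $F\subseteq V$ and $O=V\setminus F$. Let $X(u,r)$ be
    the probability that $r$ is the first state of $F$ visited from
    $u$. Then $P^*=P_O^*+X\cdot P^*[F,V]$. In particular
    $\size(P^*)\le\size(P_O^*)+2n|F|$.
  \item[(b)] $\size(P^*)\le 2n+m+\sum_C\size(P_C^*)$, where $C$ ranges
    over the strongly connected components of $P$.
  \end{enumerate}
\end{lemmarep}

\begin{proof}
  For (a), split a run at its first visit to $F$. For (b), take
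  circuits for all $P_C^*$. Whenever $P(u,v)>0$ and $u,v$ lie in
  different components, join output $u$ to input $v$ with weight
  $P(u,v)$. This creates no cycle. Finally attach fresh inputs and
  outputs by edges of weight $1$. \qed
\end{proof}

For the rest of this section let $P$ be transient and irreducible on
$V$, with $|V|=n$. Fix a non-empty set $F\subseteq V$ of \emph{hubs},
put $O=V\setminus F$, and let $c\colon O\to F$ assign a hub to each of
the other states. For $u\in V$ and $t\in O$ define
\[ \Pi(u,t)=H(u,c(t))\cdot H(c(t),t), \]
the probability of reaching $t$ by way of its hub. A subtraction that
is small compared to $\Pi$ turns out to be harmless. The reason is that
subtracting one summand from a sum amounts to adding up the others.
This device is known from slice functions \cite{valiant} and from
Hrube\v{s}'s $\epsilon$-sensitive monotone computations \cite{hrubes},
where a large positive term is added to the target. Here the target
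must not change, so the positive term is taken from the runs through
the hubs.

\begin{propositionrep}[Absorbing a subtraction]
  \label{prop:absorb}
  Let $G_0,G,B^+,B^-$ be non-negative $O\times O$ matrices of circuit
  size at most $z$ such that
  \[ P_O^*=G_0+(B^+-B^-)G,\qquad G\le P_O^*,\qquad B^-\le n^{-2}\Pi. \]
  Then $\size(P^*)=\bigO(z+n|F|)$.
\end{propositionrep}

\begin{proof}
  Since $c(t)\in F$ for all $t$, we have $\Pi=X\cdot\Pi[F,O]$.
  Lemma~\ref{lem:decomp}(a) therefore gives
  \[ P^*=G_0+B^+G+\big(\tfrac1n\Pi-B^-\big)G
    +X\cdot\big(P^*-\tfrac1n\Pi G\big)[F,V]. \]
  By \eqref{eq:triangle} we have $\Pi G\le HP^*\le nP^*$. So the last
  summand is a product of two non-negative matrices with $n|F|$ entries
  each.

  It remains to find a circuit for $\frac1n\Pi-B^-$. For $t\in O$ and
  $r\in F$ define the column vectors
  \[ y_t=\frac{B^-(\cdot,t)}{H(c(t),t)},\qquad
    a_r=\tfrac1n H(\cdot,r)-\sum_{c(t)=r}y_t. \]
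  By assumption $y_t\le n^{-2}H(\cdot,c(t))$, and thus $a_r\ge0$. With
  $r=c(t)$, column $t$ of $\frac1n\Pi-B^-$ equals
  \[ H(r,t)\cdot\Big(a_r+\sum_{c(t')=r,\ t'\ne t}y_{t'}\Big). \]
  Each $a_r$ needs one node with at most $n$ edges from the inputs. The
  $y_t$ come from a circuit for $B^-$. Order each set $c^{-1}(r)$ and
  form all prefix sums and all suffix sums of its vectors $y_t$, using
  $\bigO(n)$ edges in total. The sum over $t'\neq t$ is then one prefix
  sum plus one suffix sum. \qed
\end{proof}

To apply this we need an exact formula for a geometric series in which
the amount of cancellation is controlled entry by entry. For a matrix
whose rows and columns are assigned hubs by $c$, let
\[ \|A\|=\max_u\sum_t\frac{|A(u,t)|}{H(c(u),c(t))}. \]
By \eqref{eq:triangle} this norm is submultiplicative, and $\|I\|=1$.

The next proof combines the block Krylov factorization \cite{eggsv}
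with displacement rank \cite{kkm}. The bounds of \cite{pv,nie} on the
conditioning of Krylov matrices are exponential in the number of steps.
We only need to invert matrices close to the identity, and multiplying
them by a cyclic shift keeps the Krylov matrices close to the identity
too.

\begin{propositionrep}[Inversion with little cancellation]
  \label{prop:invert}
  Let $k\ge1$ be an integer and $q=|F|+n/k$. Let $Q\ge0$ be an
  $O\times O$ matrix with $\|Q\|\le1/(20k^2)$. Then
  $(I-Q)^{-1}=Y^+-Y^-$ for matrices $Y^\pm\ge0$ with
  \[ \|Y^\pm\|=\bigO(k^6),\qquad
    \size(Y^\pm)=\bigO(k\cdot\size(Q)+k^2q+kq^2). \]
\end{propositionrep}

\begin{proof}
  It suffices to give a signed circuit of this size for $(I-Q)^{-1}$
  whose modulus has norm $\bigO(k^6)$. Indeed, we can then double every
  node to record the sign of a path, and let $Y^+$ and $Y^-$ collect
  the absolute weights of the positive and the negative paths.

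  \emph{Blocks.} Split each set $c^{-1}(r)$ into groups of $k$ indices.
  Fill up the last group with dummy indices that have hub $r$ and zero
  rows and columns in $Q$. There are $q'\le q$ groups. Order the
  indices first by their position $0,\dots,k-1$ within the group and
  then by the group. Matrices now consist of $k\times k$ blocks of
  format $q'\times q'$. The hub of an index depends only on its group.
  Hence, for a scalar matrix $\Phi$, the norm of $\Phi\otimes I_{q'}$
  is the largest absolute row sum of $\Phi$.

  Let $e_0,\dots,e_{k-1}$ be the block columns of the identity. Define
  the cyclic shift $C$ by $Ce_a=e_{(a+1)\bmod k}$, and let $Z$ agree
  with $C$ except that $Ze_{k-1}=0$. All these matrices and their
  transposes have norm at most $1$.

  \emph{Reduction to a block Toeplitz matrix.} Put $W=C(I-Q)$ and
  \[ K=\sum_{b<k}W^be_0e_b^\top,\qquad
    K'=\sum_{a<k}e_ae_{k-1}^\top W^{k-1-a},\qquad T=K'WK. \]
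  Block $(a,b)$ of $T$ is $e_{k-1}^\top W^{k-a+b}e_0$. It depends only
  on $a-b$, that is, $T$ is block Toeplitz.

  Replacing $W$ by $C$ turns $K$ and $K'$ into the identity. With
  $\eta=\|Q\|$ we have $\|W^b-C^b\|\le(1+\eta)^k-1\le2k\eta$ for
  $b\le k$. So $\|K-I\|$, $\|K'-I\|$ and $\|W-C\|$ are at most
  $2k^2\eta\le0.1$, and $\|T-C\|\le1.1^3-1<\frac12$. Therefore $T$ is
  invertible, $J=T^{-1}$ satisfies $\|J\|\le2$, and
  \begin{equation}
    \label{eq:krylov}
    (I-Q)^{-1}=W^{-1}C=KJK'C.
  \end{equation}
  The matrix $W$ has a signed circuit with $\size(Q)+2kq'$ edges and
  modulus $C(I+Q)$. By Horner's rule, $K$ and $K'$ have signed circuits
  with $\bigO(k\cdot\size(Q)+k^2q)$ edges, whose moduli have norm at
  most $k(1+\eta)^k\le2k$.

  \emph{Displacement.} As $T$ is block Toeplitz, $\Delta=TZ-ZT$
  vanishes outside the first block row and the last block column, so
  \[ \Delta=e_0\,(e_0^\top\Delta)
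    +\big((I-e_0e_0^\top)\Delta e_{k-1}\big)\,e_{k-1}^\top. \]
  From $ZJ-JZ=J\Delta J$ and $ZZ^\top=I-e_0e_0^\top$ we obtain
  \[ J-ZJZ^\top=Je_0e_0^\top-J\Delta JZ^\top=\sum_{i=1}^3A_iA_i', \]
  where each $A_i$ is a single block column, each $A_i'$ is a single
  block row, and all have norm $\bigO(1)$. Since $Z^k=0$, telescoping
  yields
  \[ J=\sum_{j<k}Z^j(J-ZJZ^\top)(Z^\top)^j
    =\sum_{i=1}^3\Big(\sum_{j<k}Z^jA_ie_j^\top\Big)
    \Big(\sum_{j<k}e_jA_i'(Z^\top)^j\Big). \]
  The six factors on the right are block Toeplitz, with blocks of norm
  $\bigO(1)$.

  \emph{Fourier transform.} Let $(t_{a-b})_{a,b<k}$ be one of these
  factors. For $0\le j<2k$ put $\theta_j=\pi j/k$ and
  \[ \alpha_j=\frac1{2k}\sum_{|x|<k}t_x\cos(\theta_jx),\qquad
    \beta_j=\frac1{2k}\sum_{|x|<k}t_x\sin(\theta_jx). \]
  These blocks have norm $\bigO(1)$, and
  $t_x=\sum_j(\alpha_j\cos(\theta_jx)+\beta_j\sin(\theta_jx))$ for
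  $|x|<k$. Insert $x=a-b$ and apply the addition theorems. This writes
  the factor as a sum of four products
  $(\Phi\otimes I_{q'})D(\Psi\otimes I_{q'})$. Here $D$ is block
  diagonal with blocks $\alpha_j$ or $\beta_j$, and $\Phi$ and $\Psi$
  are $k\times2k$ and $2k\times k$ matrices with entries in $[-1,1]$.
  Using one edge per non-zero entry, we get a signed circuit with
  $\bigO(k^2q+kq^2)$ edges and a modulus of norm $\bigO(k^2)$.

  Hence $J$ has a signed circuit with $\bigO(k^2q+kq^2)$ edges and a
  modulus of norm $\bigO(k^4)$. Substitute it into \eqref{eq:krylov}
  and delete the dummy inputs and outputs. \qed
\end{proof}

\section{Removing Loops when Observations are Frequent}
\label{sec:frequent}

We begin with the simpler case in which every state has a fair chance
of producing a symbol. Long silent runs are then unlikely, and plain
unrolling makes the remainder small. For a lower bound on $\Pi$ we cut
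the model into components of small diameter. The following lemma is the
standard region growing argument for directed graphs
\cite{lr,seymour}.

\begin{lemmarep}[Region growing]
  \label{lem:region}
  Let $n\ge2$ and $D\ge1$. From any directed graph with at most $n$
  vertices one can delete $\bigO(n\log^2n/D)$ vertices such that every
  strongly connected component of the rest, as an induced subgraph, has
  diameter at most $D$.
\end{lemmarep}

\begin{proof}
  Let $j=\lfloor D/2\rfloor$. If $j<\ln n$, delete all vertices.
  Otherwise repeat the following while some component $C$ contains
  vertices $u,v$ such that the distance from $u$ to $v$ exceeds $D$.

  Within $C$, the out-ball of $u$ and the in-ball of $v$ of radius $j$
  are disjoint, so one of them has at most $|C|/2$ vertices. Let
  $C_0\subseteq\dots\subseteq C_j$ be the balls of radius $0,\dots,j$
  on that side. For some $i<j$ we have
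  $|C_{i+1}|\le n^{1/j}|C_i|\le(1+2(\ln n)/j)|C_i|$. Delete the
  non-empty layer $C_{i+1}\setminus C_i$ and charge $2(\ln n)/j$ to
  every vertex of $C_i$. The new component of a charged vertex lies in
  $C_i$ and thus has at most half the former size. So no vertex is
  charged more than $\log_2n$ times. \qed
\end{proof}

\begin{theoremrep}[Frequent observations]
  \label{thm:frequent}
  Consider an HMM with $n\ge2$ states and $m$ transitions, and let
  $\beta,\gamma\in(0,1]$. Assume that in every state the observable
  transitions have total probability at least $\gamma$, and that every
  $\epsilon$-transition has probability at least $\beta$. Then there is
  a loop-free equivalent with
  \[ \bigO\big(m+n\sqrt m\cdot(\log^2n+\gamma^{-1}\log(n/\beta))\big) \]
  transitions.
\end{theoremrep}

\begin{proof}
  By Prop.~\ref{prop:hmm} it suffices to bound $\size(P^*)$. This is at
  most $n^2$, so assume $n\le m<n^2$. Put $k=\lceil n/\sqrt m\rceil$
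  and $\lambda=\gamma^{-1}\ln(n/\beta)$. Apply Lemma~\ref{lem:region}
  with $D=k$. By Lemma~\ref{lem:decomp}(a), the deleted states cost
  $\bigO(n\sqrt m\log^2n)$ edges. We claim that a remaining component
  $C$, with $n'$ states and $m'$ internal $\epsilon$-transitions,
  satisfies
  \[ \size(P_C^*)=\bigO(k\lambda m'+kn'+n'^2/k). \]
  These bounds sum to $\bigO(\lambda n\sqrt m)$, so the theorem then
  follows from Lemma~\ref{lem:decomp}(b).

  If $n'\le k$, the claim holds since $n'^2\le kn'$. Otherwise
  $m'\ge n'$, and we apply Sect.~\ref{sec:circuits} to $P_C$ with a
  single hub. Then $\|\cdot\|$ is the largest absolute row sum,
  $q\le2n'/k$, and all entries of $\Pi$ are at least $\beta^{2k}$.

  Let $\ell=\lceil\gamma^{-1}\ln(20n^2)\rceil=\bigO(\lambda)$ and
  $Q=P_O^\ell$. As $\|Q\|\le(1-\gamma)^\ell\le1/(20k^2)$,
  Prop.~\ref{prop:invert} provides matrices $Y^\pm$ with entries
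  $\bigO(n^6)$ and with circuits of the claimed size. For every $\ell'$
  we have
  \[ P_O^*=\sum_{j<\ell'}P_O^j+
    \big(P_O^{\ell'}Y^+-P_O^{\ell'}Y^-\big)\sum_{j<\ell}P_O^j. \]
  The entries of $P_O^{\ell'}Y^-$ are $\bigO(n^6(1-\gamma)^{\ell'})$,
  and hence at most $n^{-2}\beta^{2k}$ for some $\ell'=\bigO(k\lambda)$.
  The powers of $P_O$ and the two sums have circuits with
  $\bigO(k\lambda m')$ edges. Now Prop.~\ref{prop:absorb} proves the
  claim. \qed
\end{proof}

\section{Loop Elimination for Arbitrary Probabilities}

In general plain unrolling fails for two reasons. The chain may stay in
a small set of states for an arbitrarily long time, and a detour
through a hub may be arbitrarily unlikely. We address these problems in
turn.

In Sects.~\ref{sec:rules} and~\ref{sec:excess}, $P$ is transient and
irreducible on a set $V$ of $n$ states, with at most two non-zero
entries per row, and $n$ is larger than a suitable absolute constant.
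We fix the parameters
\[ g=\lceil n^{1/29}\rceil,\qquad k=g^2,\qquad p=g^4,\qquad
  f=g^9,\qquad h=g^{19}. \]
We twice use the following consequence of random sampling. Given at
most $n^2$ subsets of $V$, each with at least $j$ elements, some set of
$\bigO(n\log n/j)$ states meets all of them.

\subsection{Hubs and Stopping Rules}
\label{sec:rules}

Let $d(u,v)=-\ln H(u,v)$ and $\rho(u,v)=d(u,v)+d(v,u)$, a variant of the
walk distances of \cite{chebotarev}. By \eqref{eq:triangle}, $d$
satisfies the triangle inequality. By transience, $\rho(u,v)>0$ for
$u\neq v$.

We choose hubs and balls as in distance oracles \cite{tz}. Let $F_1$ be
a set of $\bigO(n\log n/k)$ states which, for every $v$, contains one of
the $k$ states closest to $v$ with respect to $\rho$ (ties are broken
arbitrarily). For $v\notin F_1$ let $c(v)$ be a closest state of $F_1$,
and put
\[ \tau(v)=\rho(v,c(v)),\qquad
  \Ball(v)=\{x\in V\mid\rho(v,x)<\tau(v)\}. \]
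Then $v\in\Ball(v)$ and $|\Ball(v)|\le k$. The final set of hubs
$F\supseteq F_1$ is chosen in Prop.~\ref{prop:coarse}. As before, we
write $O=V\setminus F$ and define $\Pi$ from $c$.

A \emph{rule} $R$ is a stopping time for the chain $P_O$, which also
dies on entering $F$. For a start state $u$, let $Q_R(u,v)$ be the
probability of halting alive in $v$. Let $G_R(u,v)$ be the expected
number of visits to $v$ strictly before halting or dying. Then
\begin{equation}
  \label{eq:rule}
  P_O^*=G_R+Q_RP_O^*.
\end{equation}
We write $\cost(R)$ for the circuit size of the matrix $(G_R\ Q_R)$.
The aim is a rule of subquadratic cost for which $Q_R$ is much smaller
than $\Pi$.

\begin{definition}[Jump, sweep, closure]
  A \emph{jump} from $v$ runs the chain until it leaves $\Ball(v)$. A
  \emph{sweep} over distinct states $v_1,\dots,v_j$ does the following
  for $i=1,\dots,j$ in turn: if the current state is $v_i$, then jump.
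  The \emph{closure} of a rule $R$ over $N\subseteq O$ executes $R$ and
  then, as long as the current state is in $N$, takes one step of the
  chain and executes $R$ again.
\end{definition}

A sweep that starts outside its list does nothing. If a sweep halts
within its list, then it has jumped at least once, and its last jump
went \emph{backward}, from some $v_i$ to some $v_{i'}$ with $i'<i$. A
closure over $N$ never halts in $N$.

\begin{lemmarep}[Cost of rules]
  \label{lem:cost}
  Executing one rule after another costs at most the sum of their
  costs. A jump from the current state and a sweep each cost
  $\bigO(kn)$. The closure of $R$ over $N$ costs at most
  $2\cost(R)+|N|^2+\bigO(n)$.
\end{lemmarep}

\begin{proof}
  The rule ``$R$, then $R'$'' has the matrices $G_R+Q_RG_{R'}$ and
  $Q_RQ_{R'}$. So we identify the $Q$-outputs of the first circuit with
  the inputs of the second, and merge their $G$-outputs.

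  A jump from $v$ visits at most $k$ states before halting in one of at
  most $2k$ states. Its two matrices therefore have at most $3k$
  non-zero entries in row $v$ together.

  For a sweep, use one inner node for each $v_i$, which receives the
  probability that a jump from $v_i$ is made. It is fed by input $v_i$,
  and its at most $3k$ outgoing edges carry the entries just mentioned.
  An edge for halting in $v_{i'}$ with $i'>i$ leads to the inner node
  of $v_{i'}$, and all other edges lead to the corresponding outputs.
  Inputs outside the list are joined directly to their $Q$-outputs.

  For the closure, let $R'$ be ``one step, then $R$'', which costs at
  most $\cost(R)+3n$. Let $A=Q_{R'}[N,N]$. Every execution of $R'$
  takes at least one step, so $A^*$ converges. The matrix
  $Q_R[O,N]A^*$ gives the expected number of executions of $R'$ from
  each state of $N$. Hence the closure has the matrices
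  \[ G_R+Q_R[O,N]\,A^*\,G_{R'}[N,O]\quad\text{and}\quad
    Q_R+Q_R[O,N]\,A^*\,Q_{R'}[N,O], \]
  where in the second one the columns in $N$ are replaced by zeros.
  Both are computed together by one circuit for $R$, at most $|N|^2$
  edges for $A^*$, and one circuit for $R'$. \qed
\end{proof}

Jumps solve the first problem. No state outside $\Ball(v)$ is closer to
$v$ than the hub $c(v)$, so the chain is unlikely to jump from $v$ many
times without meeting a hub. A long sequence of jumps thus sees many
different states, and such sequences are hit by a random set of further
hubs, as in \cite{uy}.

\begin{propositionrep}[Polynomial precision]
  \label{prop:coarse}
  There are a set $F\supseteq F_1$ of $\bigO(n\log n/k)$ hubs and a rule
  $R_0$ of cost $\bigO(nk^3\log n)$ such that $Q_{R_0}\le n^{-2}H$.
\end{propositionrep}

\begin{proof}
  Let $v\notin F_1$. Let $\theta_v$ be the probability that the chain
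  $P$, started in $v$, leaves $\Ball(v)$ and then returns to $v$
  without having visited $F_1$. We first show that
  $\theta_v\le2k/(2k+1)$.

  Cut the run into excursions at its visits to $v$. Let $\kappa>0$ be
  the probability that an excursion does not return. For $x\ne v$ let
  $\varphi_x>0$ be the probability that it visits $x$ and returns. The
  run visits $x$ and afterwards $v$ if and only if some excursion does
  the latter, so
  \[ e^{-\rho(v,x)}=H(v,x)H(x,v)=\frac{\varphi_x}{\varphi_x+\kappa}. \]
  It follows that $\varphi_x\le\varphi_{c(v)}$ for $x\notin\Ball(v)$. At
  most $2k$ states outside $\Ball(v)$ can be entered from $\Ball(v)$.
  Hence an excursion leaves $\Ball(v)$, avoids $F_1$ and returns with
  some probability $\psi\le2k\varphi_{c(v)}$. The event defining
  $\theta_v$ requires such an excursion to occur before any returning
  excursion through $c(v)$. Thus
  $\theta_v\le\psi/(\psi+\varphi_{c(v)})\le2k/(2k+1)$.

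  Let $j=\lceil4(2k+1)\ln n\rceil$, so that $\theta_v^j\le n^{-4}$, and
  let $R_0$ consist of $jk$ jumps. Its cost is as claimed. For the
  moment take only $F_1$ as hubs. Consider a run that survives $R_0$,
  with states $u=x_0,x_1,\dots,x_{jk}=t$ before and after the jumps.

  If a state $v$ occurs more than $j$ times among the $x_i$, then the
  run visits $v$, completes the above event $j$ times in succession,
  and then visits $t$. This has probability at most
  $H(u,v)\theta_v^jH(v,t)\le n^{-4}H(u,t)$. Summed over $v$, these runs
  contribute at most $n^{-3}H(u,t)$.

  In every other run the $x_i$ take more than $k$ values. Put each
  state into a set $F_2$ independently with probability $6(\ln n)/k$.
  Let $w(u,t)$ be the total probability of those other runs from $u$ to
  $t$ that avoid $F_2$. The expectation of $w(u,t)$ over the choice of
  $F_2$ is at most $n^{-6}H(u,t)$. By Markov's inequality and a union
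  bound, with probability at least $1-1/n$ we have
  $w(u,t)\le n^{-3}H(u,t)$ for all $u,t$. With probability at least
  $\frac12$ we have $|F_2|\le12n(\ln n)/k$. Fix $F_2$ with both
  properties and let $F=F_1\cup F_2$. With these hubs,
  $Q_{R_0}\le2n^{-3}H\le n^{-2}H$. \qed
\end{proof}

\subsection{Using the Excess of a Run}
\label{sec:excess}

We keep this set $F$ and turn to the second problem. By
\eqref{eq:triangle},
\begin{equation}
  \label{eq:tau}
  e^{-\tau(t)}H(u,t)=H(u,t)H(t,c(t))H(c(t),t)\le\Pi(u,t).
\end{equation}
So we would like to gain the factor $e^{-\tau(t)}$ over $H(u,t)$. Since
$\tau(t)$ is unbounded, no fixed number of repetitions of $R_0$ is
guaranteed to do so. Instead we force \emph{every} surviving run to
make a detour of length $\tau(t)$. Detours are measured by the
\emph{excess}
\[ \exc(w_0,\dots,w_\ell)=\sum_{i=1}^\ell d(w_{i-1},w_i)-d(w_0,w_\ell). \]
By the triangle inequality the excess is non-negative. It does not
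decrease when states are inserted, including at either end. A
\emph{subsequence} of a run is a sequence of states that it visits at
weakly increasing times.

We first treat a single threshold $\sigma$. A run without a detour of
length $\sigma$ cannot jump from the same state twice, and it moves
almost straight away from each of its early states. A few landmarks are
then enough to contain a state from which it moves almost straight
away. For each landmark we sweep in an order that such runs rarely
violate.

\begin{lemmarep}[One threshold]
  \label{lem:one}
  Let $\sigma>0$ and $U\subseteq O$, with $\tau(v)\ge\sigma$ for all
  $v\in U$. There is a rule of cost $\softO(g^{50})$ that does nothing
  when started outside $U$, and such that every run halting in $U$ has a
  subsequence of at most $4f+2$ states with excess at least $\sigma$.
\end{lemmarep}

\begin{proof}
  For every state $r$, telescoping gives
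  \begin{equation}
    \label{eq:telescope}
    \sum_{i=1}^\ell\exc(r,w_{i-1},w_i)
    =\exc(w_0,\dots,w_\ell)+\exc(r,w_0,w_\ell).
  \end{equation}

  \emph{The rule.} For $u,t\in V$ let
  $L(u,t)=\{r\in V\mid\exc(r,u,t)<\sigma\}$. Choose a set $L$ of
  $\bigO(n\log n/h)$ landmarks that meets every $L(u,t)$ with at least
  $h$ elements.

  For $r\in L$ let $\Gamma_r$ be the graph on $U$ that has an edge
  $x\to y$ whenever $y\notin\Ball(x)$ and $\exc(r,x,y)<\sigma/f$. For a
  cycle $w_0,\dots,w_\ell=w_0$ of $\Gamma_r$, the right-hand side of
  \eqref{eq:telescope} is at least
  \[ \exc(w_0,w_1,w_0)=\rho(w_0,w_1)\ge\tau(w_0)\ge\sigma. \]
  So every cycle has more than $f$ edges. Lemma~\ref{lem:region} with
  $D=f-1$ yields a set $N_r\subseteq U$ of $\softO(n/f)$ states. Its
  removal makes $\Gamma_r$ acyclic, because an edge within a component
  of diameter at most $f-1$ would lie on a cycle with at most $f$
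  edges. Fix a topological order of $U\setminus N_r$.

  The rule begins with $h$ sweeps over $U$ in any order. Then, for each
  $r\in L$ in turn, it executes the closure over $N_r$ of the rule
  ``sweep $2f$ times over $U\setminus N_r$ in topological order''. By
  Lemma~\ref{lem:cost} and $n\le g^{29}$, the cost is
  \[ \softO\Big(hkn+\frac nh\Big(fkn+\frac{n^2}{f^2}\Big)\Big)
    =\softO\big(g^{50}+g^{10}(g^{40}+g^{40})\big). \]
  None of the $h+|L|$ parts does anything when started outside $U$.

  \emph{The subsequence.} Consider a run that halts in $t\in U$. It is
  in $U$ before and after every part. Let $x_1,\dots,x_h$ be the states
  in which the first $h$ sweeps start, and let $u$ be the state in
  which the last of them ends.

  Suppose that $x_i=x_{i'}$ with $i<i'$. Sweep $i$ begins with a jump
  from $x_i$ to some $y\notin\Ball(x_i)$, and the subsequence
  $(x_i,y,x_i)$ has excess $\rho(x_i,y)\ge\sigma$. We are also done if
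  some $(x_i,u,t)$ has excess at least $\sigma$. In the remaining case
  $L(u,t)$ contains $h$ distinct states, and hence a landmark $r$. (The
  run need not visit $r$.)

  The part belonging to $r$ halts in $U\setminus N_r$. So each of the
  $2f$ sweeps in its last repetition halts in $U\setminus N_r$, and the
  $i$-th of them ends with a backward jump from some $y_i$ to some
  $z_i$. This pair is not an edge of $\Gamma_r$, although
  $z_i\notin\Ball(y_i)$. Therefore $\exc(r,y_i,z_i)\ge\sigma/f$. All
  summands in \eqref{eq:telescope} are non-negative, and thus
  \[ \exc(u,y_1,z_1,\dots,y_{2f},z_{2f},t)
    \ge2f\cdot\frac\sigma f-\exc(r,u,t)>\sigma. \]
  This subsequence has $4f+2$ states. \qed
\end{proof}

Different states need different thresholds. We work through them in
increasing order of $\tau$, and never restart the chain from a state
whose threshold has already been reached.

\begin{propositionrep}[Unbounded precision]
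  \label{prop:fine}
  There is a rule $R_1$ of cost $\softO(g^{54})$ such that
  $Q_{R_1}\le n^{4f+2}\,\Pi$.
\end{propositionrep}

\begin{proof}
  Sort $O$ by increasing $\tau$ and cut it into at most $p$ non-empty
  consecutive blocks $O_1,O_2,\dots$ of at most $\lceil n/p\rceil$
  states each. Let $\sigma_i$ be the largest value of $\tau$ on $O_i$,
  and let $U_i$ be the union of the later blocks. Let $A_i$ be the rule
  of Lemma~\ref{lem:one} for $\sigma_i$ and $U_i$. Stage $i$ is the
  closure of $A_i$ over $O_i$, and $R_1$ executes the stages in
  increasing order. Its cost is
  $\softO(p(g^{50}+n^2/p^2))=\softO(g^{54})$.

  Consider a run from $u$ that halts in $t\in O_i$. At the end of stage
  $i$ it is not in $O_i$. Nor is it in an earlier block, because the
  later stages would leave it there. So the last execution of $A_i$
  halted in $U_i$, and the run has a subsequence of at most $4f+2$
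  states with excess at least $\sigma_i\ge\tau(t)$. Repeating states if
  necessary and adding the endpoints, we obtain a subsequence
  $w=(u,w_1,\dots,w_{4f+2},t)$ with $\exc(w)\ge\tau(t)$.

  The chain $P$ started in $u$ has a fixed such $w$ as a subsequence
  with probability $e^{-\exc(w)}H(u,t)$. By \eqref{eq:tau} this is at
  most $\Pi(u,t)$. There are at most $n^{4f+2}$ choices of $w$. \qed
\end{proof}

\subsection{Constructing the Loop-Free Model}

The factor $n^{4f+2}$ in Prop.~\ref{prop:fine} is large, but it does
not depend on the probabilities. It can therefore be cancelled by
repeating $R_0$, after which the results of Sect.~\ref{sec:circuits}
apply.

\begin{theoremrep}[Subquadratic loop elimination]
  \label{thm:main}
  Every transient matrix $P$ with at most $m$ rows and at most $m$
  non-zero entries satisfies $\size(P^*)=\softO(m^{56/29})$. Every HMM
  with $m$ transitions has a loop-free equivalent with
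  $\softO(m^{56/29})$ transitions. The implied constants are absolute.
\end{theoremrep}

\begin{proof}
  An HMM has at most as many states as transitions. So the second
  statement follows from the first by Prop.~\ref{prop:hmm}.

  \emph{Reduction.} Replace every state $v$ whose row has $j>2$
  non-zero entries $\pi_1,\dots,\pi_j$ by states $v=v_1,\dots,v_j$. Put
  $\mu_i=1-\pi_1-\dots-\pi_{i-1}>0$. From $v_i$ go to the $i$-th
  successor of $v$ with probability $\pi_i/\mu_i$ and, if $i<j$, to
  $v_{i+1}$ with probability $\mu_{i+1}/\mu_i$. The new matrix is
  transient, has at most $2m$ rows and has at most two non-zero entries
  per row. The expected numbers of visits between the old states are
  unchanged. By Lemma~\ref{lem:decomp}(b) it now suffices to prove
  $\size(P^*)=\softO(n^{56/29})$ for an irreducible matrix $P$ of this
  kind with $n$ rows. For bounded $n$ this is trivial, so we are in the
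  setting of Sect.~\ref{sec:rules}.

  \emph{Unrolling.} Let $R$ consist of $4f+6$ executions of $R_0$
  followed by $R_1$, and write $G=G_R$ and $Q=Q_R$. Then
  $\cost(R)=\softO(fnk^3+g^{54})=\softO(g^{54})$. By
  \eqref{eq:triangle} we have $H\Pi\le n\Pi$, and hence
  $Q_{R_0}\Pi\le n^{-1}\Pi$. It follows that
  \[ Q=Q_{R_0}^{4f+6}\,Q_{R_1}\le n^{-4}\Pi. \]

  \emph{Inversion.} For $t\in O$ let $b(t)=H(c(t),t)$. Put
  $D=\diag(b)$ and $\widehat Q=DQD^{-1}$. Then
  \[ \widehat Q(u,t)\le n^{-4}H(c(u),u)H(u,c(t))
    \le n^{-4}H(c(u),c(t)), \]
  so $\|\widehat Q\|\le n^{-3}\le1/(20k^2)$. Prop.~\ref{prop:invert},
  with $q=\softO(n/k)$, gives $(I-\widehat Q)^{-1}=Y^+-Y^-$, where
  \[ \size(Y^\pm)=\softO(kg^{54}+kn+n^2/k)=\softO(g^{56}). \]
  Moreover $\|Y^-\|=\bigO(g^{12})$, which is at most $n$ for large $n$.

  \emph{Absorption.} Put $B^\pm=QD^{-1}Y^\pm D$. By \eqref{eq:rule} we
  have $G\le P_O^*$ and
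  \[ P_O^*=(I-Q)^{-1}G=G+Q(I-Q)^{-1}G=G+(B^+-B^-)G. \]
  Furthermore
  \[ B^-(u,t)\le\sum_{v\in O}n^{-4}H(u,c(v))\cdot nH(c(v),c(t))\cdot b(t)
    \le n^{-2}\Pi(u,t). \]
  Since $n|F|=\softO(g^{56})$, Prop.~\ref{prop:absorb} yields
  $\size(P^*)=\softO(g^{56})=\softO(n^{56/29})$. \qed
\end{proof}

The bound also applies outside probability theory. A \emph{nonsingular
M-matrix} is a matrix $\alpha(I-A)$, where $\alpha>0$ and $A\ge0$ has
spectral radius less than $1$.

\begin{corollaryrep}[Sparse M-matrices]
  \label{cor:mmatrix}
  The inverse of a nonsingular M-matrix with $m$ non-zero entries has a
  circuit with $\bigO(m^{1.94})$ edges, all of non-negative weight.
\end{corollaryrep}

\begin{proof}
  The diagonal of the M-matrix is positive, so $A$ has at most $m$ rows
  and at most $m$ non-zero entries. Let $x=(I-A)^{-1}\mathbf 1>0$ and
  $D=\diag(x)$. Since $Ax=x-\mathbf 1$, the matrix $P=D^{-1}AD$ is
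  transient. The inverse equals $\alpha^{-1}DP^*D^{-1}$. Now apply
  Theorem~\ref{thm:main} and note that $56/29<1.94$. \qed
\end{proof}

\section{Conclusion}

We have shown that $\epsilon$-loops never make an HMM quadratically more
succinct: they can be removed exactly, for all probabilities, with
$\bigO(m^{1.94})$ transitions. The result is asymptotic, and the
general construction is not meant for models of practical size. We do
not claim that either exponent is optimal, and we prove no lower bound.
A natural next step is to decide whether the exponent $3/2$ of
Theorem~\ref{thm:frequent} can be reached for all models.

The construction preserves the probabilities of observations, but
because of the cancellation its silent paths do not correspond to
silent paths of the given model. It therefore does not replace the
algorithms of \cite{bksw} for finding explanations or for learning the
original parameters. Whether a subquadratic loop-free model can also
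represent every explanation with its correct probability remains open.

\end{document}
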